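# Predictability sets the price at which additive feedback is useful

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding saves feedforward activity by subtracting predictions, but the predictions must themselves travel over a noisy, costly pathway. Boominathan and Pitkow found phase transitions in this tradeoff for a scalar Markov world and a memoryless sensor. We derive the laws that govern it in general worlds. We assume Gaussian channel noise, quadratic activity costs, and a sensor with memory that adds a linearly filtered copy of the feedback to its output. The world, the task, the sensory encoding and the predictions may be multivariate and nonlinear. Let $r$ be the ratio of feedback to feedforward noise costs. Over any finite horizon, feedback lowers the cost of a given code exactly when some linear feature of the code's future has a predictable fraction of power greater than $r$. With enough feedback channels, the cheapest circuit for a code is given by a semidefinite program. Whenever that circuit sends feedback, the predictability left in its feedforward activity equals $r$, regardless of the stimulus statistics. For stationary Gaussian worlds of any spectrum, with a scalar target, squared error and one channel in each direction, we also optimize the code over all linear time-invariant circuits. This problem is convex after a change of variables, which gives both phase boundaries exactly and shows that the transitions are continuous.

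## 1 Introduction

One argument for predictive coding is that a sensory area need not spend energy on signals that a higher area can anticipate [1, 2]. Boominathan and Pitkow [3] pointed out that this argument leaves out the cost and noise of the predictions. Including both, they found three phases: silence, feedforward messages alone, and predictive coding. They also observed that feedback helped only when its noise cost was lower than that of the feedforward pathway.

Their analysis treats a one-dimensional Gauss–Markov state and a sensor without memory. The feedback boundary is an implicit function, and its derivation relies on an empirical observation that the cost has a single minimum. They leave multivariate, nonlinear and graph-structured problems open. It has therefore been unclear which property of a signal makes feedback worthwhile, how much of the signal should be subtracted, and what the feedback should carry.

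We answer these questions for circuits with Gaussian channel noise, quadratic costs and a sensor with memory, in which feedback acts additively. All three answers involve the largest canonical correlation $\rho$ between what the brain knows and the future of the feedforward signal. Write $U_{\rm f}$ and $U_{\rm b}$ for the feedforward and feedback noise costs.

- **When to send feedback.** Feedback lowers the cost of a given code if and only if $U_{\rm b}<\rho^2U_{\rm f}$ (Theorem 1).
- **How much to subtract.** With enough feedback channels, the cheapest circuit leaves $\rho^2=U_{\rm b}/U_{\rm f}$ in the feedforward activity at every time it sends feedback (Theorem 2).
- **What to send.** In that circuit, each feedback signal is a variable that attains this canonical correlation (Theorem 2).

For linear time-invariant circuits that track a scalar in a stationary Gaussian world through one pair of channels, we obtain the whole phase diagram (Theorem 3). We then make the boundary of [3] explicit and extend the laws to linear Gaussian hierarchies.

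## 2 Related work

Efficient coding predicts decorrelation to a degree that depends on the stimulus statistics and the signal-to-noise ratio (SNR) [2, 4, 5]. Canonical variates of past and future also arise in the predictive information bottleneck [6]. These theories do not charge for a feedback pathway. We take our costs, and the reduction of each pathway's parameters to a single noise cost, from [3].

With free, noiseless feedback, an energy-efficient Gaussian code sends signals orthogonal to the past channel outputs [7]. For linear transmission of one Gaussian symbol with noisy feedback, Elias [8] and Butman [9] bounded the final SNR by the sum of the forward and feedback SNRs. Elias also solved the case of two forward uses. Nam *et al.* [10] recently treated the general one-symbol problem as a nonconvex program, with a local search that attains this bound asymptotically. Gattami [11] studied scalar Markov sources with prescribed noisy feedback signals. Our Theorem 1 sharpens the Elias–Butman bound, gives the best constant for each code, and applies to arbitrary sources.

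Johannesson *et al.* [12] showed that optimal linear time-invariant coding without feedback is convex in the product of encoder and decoder. The first step of Theorem 3 extends their factorization argument to a noisy, costly loop. The past–future correlation of a spectrum and its Hardy space description are due to Helson and Szegő [13]. Lemma A.1 is a finite-dimensional case of interpolation in nest algebras [14]. We include short proofs of the versions we need.

## 3 Defining the problem

Time runs over $t=1,\dots,n$. The world supplies a latent state $x_t$, an observation $o_t$ seen by the sensor, and an optional context $w_t$ seen by the brain. Their joint law is arbitrary. There are $k$ feedforward channels and $k_{\rm b}\ge1$ feedback channels. A *circuit* is a system

$$
\begin{aligned}
p_t&=\pi_t(w_{\le t},y_{<t}) &&\text{prediction}\\
y_t&=e_t(o_{\le t})+\sum_{s\le t}D_{ts}(p_s+\eta_{{\rm b},s})+\zeta_t+\eta_{{\rm f},t} &&\text{feedforward activity}\\
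\hat x_t&=\varphi_t(w_{\le t},y_{\le t}) &&\text{estimate.}
\end{aligned}\tag{1}
$$

The maps $\pi_t,e_t,\varphi_t$ are measurable, with $p$ and $e$ square integrable, and the $D_{ts}$ are matrices. The channel noises $\eta_{\rm f},\eta_{\rm b}$ are standard white Gaussian. The sensor may add centered Gaussian noise $\zeta$ of any covariance, including zero. The three noises and the world are mutually independent.

We stack signals over time, write $\|v\|^2=\mathbb E|v|^2$, and call block lower triangular matrices *causal*. For a task loss $\ell\ge0$, the cost is

$$
{\rm Cost}=\mathbb E\,\ell(x,\hat x)+U_{\rm f}\|y\|^2+U_{\rm b}\|p\|^2 .\tag{2}
$$

As in [3], each noise cost $U_{\rm f},U_{\rm b}>0$ is the product of a pathway's energetic weight and its noise variance. We have rescaled the noises to unit variance and dropped the constant cost of $\eta_{\rm b}$. The *price of feedback* is

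$$r=U_{\rm b}/U_{\rm f}.$$

A circuit is *optimal* if it attains a finite minimum of (2).

## 4 Method: Separating the code from its implementation

A *code* is a feedforward message

$$m_t=g_t(o_{\le t})+\eta_t,$$

where $g$ is square integrable and $\eta$ is standard white Gaussian noise independent of the world.

Every circuit carries a code. Choose an invertible causal $R$ with $RR^\top=I+DD^\top+{\rm Cov}(\zeta)$, and set

$$m=R^{-1}(y-Dp).\tag{3}$$

This is a code with $g=R^{-1}e$, and we say that the circuit *implements* it. The brain knows its own predictions, so it can pass causally between $y$ and $m$. When it sends $p_t$, its knowledge is

$$\mathcal F_t=\sigma(w_{\le t},y_{<t})=\sigma(w_{\le t},m_{<t}).$$

All implementations of a code therefore support the same inferences. They differ only in their *energy* $\|y\|^2+r\|p\|^2$. In particular, an optimal circuit for any task is a cheapest implementation of its own code. The purely feedforward implementation $y=m$ has energy $\|m\|^2$.

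For $v=m$ or $v=y$, define

$$
\rho_t(v)=\max_{0\ne u\in{\rm span}(v_{\ge t})}\frac{\|\mathbb E[u\mid\mathcal F_t]\|}{\|u\|},\qquad \rho(v)=\max_t\rho_t(v),\tag{4}
$$

where the span is over scalar entries. We call $\rho^2$ the *predictability*. For centered Gaussian signals without context, $\rho_t$ is the first canonical correlation between past and future. Fresh channel noise cannot be predicted, so $\rho(m)<1$.

To find the cheapest implementation, consider the brain's successive revisions of its forecast of the whole code:

$$\delta_1=\mathbb E[m\mid\mathcal F_1],\qquad \delta_t=\mathbb E[m\mid\mathcal F_t]-\mathbb E[m\mid\mathcal F_{t-1}].$$

Let $d=\max_{t\le n}\dim{\rm span}(\delta_t)$. We always have $d\le kn$, and $d\le k$ for a centered Gaussian code without context. Define finite-dimensional spaces of random variables

$$\mathcal B_t={\rm span}(\delta_{\le t}),\qquad \mathcal A_t=\mathcal B_t+{\rm span}(m_t).$$

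They are nested: $\mathcal B_t\subset\mathcal A_t\subset\mathcal B_{t+1}$. For a vector $v$ with entries in $\mathcal A_n$, let $[v]$ be the operator on $\mathcal A_n$ with quadratic form $f\mapsto|\mathbb E[vf]|^2$. Its trace is $\|v\|^2$. Our semidefinite program is

$$
\begin{aligned}
\text{minimize}\quad&\sum_t({\rm tr}\,Y_t+r\,{\rm tr}\,P_t)\\
\text{subject to}\quad&\sum_{s\le t}(Y_s+P_s)\succeq\sum_{s\le t}[m_s]\quad\text{for all }t,
\end{aligned}\tag{5}
$$

over $Y_t\succeq0$ with range in $\mathcal A_t$ and $P_t\succeq0$ with range in $\mathcal B_t$. The constraint says that, at each time, the power sent so far on the two pathways must cover the code in every direction. Feedback can contribute only in directions that the brain already knows.

## 5 Results

### 5.1 Condition for feedback to be useful

**Theorem 1.** *Every circuit (1) that implements a code $m$ satisfies*

$$\|m\|^2\le\|y\|^2+\rho(m)^2\,\|p\|^2 .\tag{6}$$

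*Some implementation is strictly cheaper than the feedforward one if and only if*

$$U_{\rm b}<\rho(m)^2\,U_{\rm f}.\tag{7}$$

*In particular, if $U_{\rm b}\ge U_{\rm f}$, every optimal circuit has $p=0$.*

The proof is in Appendix A.1. The asymmetry observed in [3] thus holds for every world and task in the class (1).

For example, suppose one Gaussian symbol is sent linearly over $n\ge2$ uses of a scalar channel. Let ${\rm SNR}_{\rm f}$ and ${\rm SNR}_{\rm b}$ be the total input powers on the two pathways, and let $s$ be the final SNR. If the code delivers SNR $s_1$ before time $t$ and $s_2=s-s_1$ from then on, then

$$\rho_t(m)^2=\frac{s_1s_2}{(1+s_1)(1+s_2)}\le\Big(\frac{s}{s+2}\Big)^2,$$

with equality for an even split. Since $\|m\|^2=n+s$ and $\|y\|^2=n+{\rm SNR}_{\rm f}$, (6) gives

$$s\le{\rm SNR}_{\rm f}+\Big(\frac{s}{s+2}\Big)^2{\rm SNR}_{\rm b}.$$

By (7), no smaller coefficient is valid for any given $s$. The Elias–Butman bound has coefficient one.

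### 5.2 What the optimal circuit leaves unsubtracted

Theorem 1 concerns the code $m$. Our main result concerns the activity $y$ that the circuit actually transmits.

**Theorem 2.** *Let $0<r<1$, and let $m$ be a code with $d\le k_{\rm b}$. The least energy of an implementation of $m$ is attained and equals the value of (5). Every cheapest implementation satisfies, for all $t$,*

$$
\rho_t(y)^2\le\frac{U_{\rm b}}{U_{\rm f}},\qquad\text{with equality whenever }\|p_t\|>0 .\tag{8}
$$

*Moreover, every $v\in{\rm span}(p_t)$ has exactly the fraction $r$ of its power in ${\rm span}(y_{\ge t})$. Thus each nonzero feedback signal is a leading canonical variate between $\mathcal F_t$ and the future feedforward activity.*

The proof is in Appendices A.2 and A.3. The theorem applies to every optimal circuit whose code has $d\le k_{\rm b}$, whatever the task. For centered Gaussian codes without context, it suffices that there be as many feedback channels as feedforward ones.

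The optimal circuit stops short of whitening. It subtracts until no linear feature of the future activity is more than a fraction $r$ predictable. The world and the task determine when feedback is sent, but they do not affect the level at which subtraction stops.

### 5.3 Transitions in the optimal strategy

A phase diagram requires optimizing the code too. We now take a scalar target $x$ and vector observations $o$ that are centered, jointly stationary and Gaussian. There is no context, there is one channel in each direction, and the loss is squared error.

Assume that $o$ is purely nondeterministic, with normalized innovations $\xi$. With $z$ denoting the lag operator, the unconstrained estimate is

$$x_t^\circ=\mathbb E[x_t\mid o_{\le t}]=(C\xi)_t,\qquad C(z)=\sum_{i\ge0}C_iz^i,$$

where the $C_i$ are row vectors. Let $H^2$ denote power series with real square-summable coefficients, and $H^2_0$ those that vanish at $0$. Integrals are averages over the unit circle, and $\langle\cdot,\cdot\rangle$ is the $H^2$ inner product.

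A *linear time-invariant circuit* has

$$y=E\xi+D(p+\eta_{\rm b})+\eta_{\rm f},\qquad p=Ly,\qquad\hat x=Ky,$$

for real power series $E,D,L,K$ with $L(0)=0$. We require only that the closed-loop filters from $(\xi,\eta_{\rm f},\eta_{\rm b})$ to $(y,p,\hat x)$ lie in $H^2$. Costs are per time step. For a spectrum $S$, let $\rho(S)$ be the supremum of correlations between linear functions of the past and of the future.

Put $a=\sqrt{U_{\rm f}}$ and $b=\sqrt{U_{\rm b}}$. For a row vector $T\in H^2$ and a scalar $G\in H^2_0$, define the convex functional

$$
J(T,G)=\int\big(|T|+a|1-G|+b|G|\big)^2-2\langle C,T\rangle .\tag{9}
$$

Here $T$ will be the filter from $\xi$ to $\hat x$, and $G$ the part of the signal that the loop subtracts.

Let $T_0$ minimize $J(\cdot,0)$. The best feedforward circuit has activity spectrum $S_0=1+|T_0|/a$, and we write $\rho_0=\rho(S_0)$. Let $h\le\infty$ be the operator norm of the Hankel matrix $(C_{i+j})_{i,j\ge0}$.

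**Theorem 3.** *In this stationary setting, the following hold over all linear time-invariant circuits.*

1. *The least cost is attained and equals ${\rm Var}(x_t)+\min J$. The minimizer of $J$ is unique. The optimal inference, feedforward and feedback costs are each continuous in $(U_{\rm f},U_{\rm b})\in(0,\infty)^2$.*
2. *Optimal circuits are silent if and only if $U_{\rm f}\ge h^2$.*
3. *Optimal circuits send feedback if and only if*
$$U_{\rm b}<\Phi(U_{\rm f}):=\rho_0^2\,U_{\rm f}.$$
*If $x^\circ$ is not white, then $\Phi>0$ throughout $0<U_{\rm f}<h^2$.*
4. *The activity spectrum $S_y$ of every optimal circuit satisfies*
$$\rho(S_y)^2=\min\{\rho_0^2,\;U_{\rm b}/U_{\rm f}\}.\tag{10}$$

The proof is in Appendices A.4–A.6. It does not pass to a limit from Theorem 2.

The world of [3] has $x_t=Ax_{t-1}+\text{noise}$, observed in white noise with signal-to-noise ratio ${\rm SNR}_{\rm o}$. We take $0<|A|<1$. The Kalman filter gives $C=c/(1-Az)$ with $c>0$, so $h=c/(1-A^2)$. Write $P_A=(1-A^2)/|1-Az|^2$.

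**Proposition 4.** *Consider this Markov world.*

*(a) For the circuits of Theorem 3, the range $0<U_{\rm f}<h^2$ is parametrized by $\kappa\in(0,\infty)$ through*

$$S_0=\tfrac12\Big(1+\sqrt{1+4\kappa P_A}\Big),\qquad U_{\rm f}=h^2\exp\Big(-2\int P_A\log S_0\Big).$$

*The boundary $\Phi$ is positive on this range and tends to zero at both ends.*

*(b) For the memoryless sensor of [3], let $u_0$ be the fraction of the state's variance explained by the best feedforward circuit. Feedback lowers the optimal cost if and only if*

$$U_{\rm b}<U_{\rm f}\,\frac{A^2(1-A^2)\,u_0^2}{1-2A^2u_0+A^2u_0^2}.\tag{11}$$

Part (a) shows that the non-monotonic behavior found in [3] survives unlimited sensor memory. For small $U_{\rm b}$, increasing $U_{\rm f}$ visits the feedforward phase, the predictive phase, the feedforward phase again, and silence. Part (b) gives their boundary without the single-minimum assumption. Appendix A.7 proves both parts.

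### 5.4 Hierarchies

Consider a chain of levels in a centered Gaussian world, over a finite horizon. The bottom level observes $o$ and the top level outputs $\hat x$. Each link has its own noise costs and at least as many feedback channels as feedforward ones. Each time step consists of a downward sweep followed by an upward sweep. Every message is linear in what its sender has received so far and in private Gaussian noise.

**Corollary 5.** *In every optimal linear chain, links with $U_{\rm b}\ge U_{\rm f}$ carry no feedback, and every other link obeys (8) with its own price. Any linear chain can be replaced, at no extra cost, by one in which each level computes its feedback only from its own past bottom-up input.*

In this setting, relaying a prediction across several levels gives no advantage (Appendix A.8).

## 6 Discussion

Equations (8) and (10) suggest an experiment. One could vary the timescale or SNR of a stimulus, allow the circuit to adapt, and measure the first past–future canonical correlation of the feedforward population. In the Gaussian model without context, its square should stay on a plateau for all stimuli that recruit feedback. The height of the plateau is $U_{\rm b}/U_{\rm f}$. This ratio, which is difficult to obtain from anatomy, could then be estimated from feedforward recordings alone.

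Residual temporal correlations in putative error neurons are therefore compatible with optimal predictive coding. Under our assumptions, they are required whenever feedback is used at a positive price. Theorem 2 also identifies what to look for in feedback neurons: the variables most correlated with the whole future of the feedforward activity.

**Limitations.** Feedback in (1) acts additively through a linear filter. Gain modulation and modular arithmetic [15] lie outside this class, and we make no claim about them. We do not charge for memory, and channels within a pathway share one noise cost. Theorem 2 needs enough feedback channels. In the general setting we optimize the implementation of each code, but we do not find the best code.

The global criterion in Theorem 3 also depends on its hypotheses. Appendix A.9 gives a nonstationary task where the best feedforward code is unpredictable, yet feedback pays after a jump to a different code. Determining which multivariate stationary worlds have such jumps remains open.

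## A Appendix

### A.1 Proof of Theorem 1

By (3), every implementation satisfies

$$m=\Theta_{\rm f}y+\Theta_{\rm b}p,\qquad \Theta_{\rm f}\Theta_{\rm f}^\top+\Theta_{\rm b}\Theta_{\rm b}^\top\preceq I,\tag{12}$$

with causal matrices $\Theta_{\rm f}=R^{-1}$ and $\Theta_{\rm b}=-R^{-1}D$. The entries of $(\Theta_{\rm b}^\top m)_t$ lie in ${\rm span}(m_{\ge t})$, and $p_t$ is $\mathcal F_t$-measurable. Writing $\rho=\rho(m)$, we obtain

$$
\begin{aligned}
\|m\|^2&=\mathbb E[(\Theta_{\rm f}^\top m)^\top y]+\mathbb E[(\Theta_{\rm b}^\top m)^\top p]\\
&\le\|\Theta_{\rm f}^\top m\|\,\|y\|+\rho\,\|\Theta_{\rm b}^\top m\|\,\|p\|\\
&\le\|m\|\big(\|y\|^2+\rho^2\|p\|^2\big)^{1/2}.
\end{aligned}
$$

This proves (6). If $r\ge\rho^2$, the feedforward implementation is cheapest. If $r>\rho^2$, and in particular if $r\ge1$, every implementation with $p\ne0$ is strictly more expensive.

Now suppose $r<\rho^2$. Choose $t$ and $u=c^\top m$ attaining (4), with $c$ supported on times $\ge t$ and $\|u\|=1$. Put $v=\mathbb E[u\mid\mathcal F_t]$, so that $\mathbb E[uv]=\|v\|^2=\rho^2$.

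Send $\varepsilon v/r$ on one feedback channel at time $t$, and send no other feedback. Let the corresponding column of $D$ be $-\varepsilon c$, with all other columns zero. Take $\zeta=0$ and $e=Rg$, where $R$ is the Cholesky factor of $I+\varepsilon^2cc^\top$. Then $R=I+\varepsilon^2\Gamma+O(\varepsilon^4)$ with $\Gamma+\Gamma^\top=cc^\top$, and $y=Rm-\varepsilon^2cv/r$. Hence

$$\|y\|^2+r\|p\|^2=\|m\|^2+\varepsilon^2(1-\rho^2/r)+O(\varepsilon^4),$$

which is less than $\|m\|^2$ for small $\varepsilon$. ∎

### A.2 The semidefinite program is exact

**Lemma A.1.** *Let $X$ and $M$ be linear maps on a common finite-dimensional space, with outputs divided into $n$ time blocks. If $|M_{\le t}f|\le|X_{\le t}f|$ for all $f$ and $t$, then $M=\Theta X$ for a causal contraction $\Theta$.*

*Proof.* By induction, there is a causal contraction $\Theta'$ with $\Theta'X=M_{<n}$ and last block column zero. For $n=1$ it is the empty matrix. Put $\Delta=(I-\Theta'^\top\Theta')^{1/2}$. Then

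$$|\Delta Xf|^2=|Xf|^2-|M_{<n}f|^2\ge|M_nf|^2.$$

So $M_n=\Omega\Delta X$ for a contraction $\Omega$. Append the block row $\Omega\Delta$ to $\Theta'$. The result is a contraction because $|\Theta'v|^2+|\Delta v|^2=|v|^2$. ∎

**Lemma A.2.** *Let $Y\succeq0$ act on a finite-dimensional space, and let $\mathcal V$ be a subspace of codimension $j$. Then $Y=Y'+Y''$, where both terms are positive semidefinite, ${\rm rank}\,Y'\le j$, and $Y''$ has range in $\mathcal V$.*

*Proof.* Let $\Pi$ project orthogonally onto $\{v:Y^{1/2}v\in\mathcal V\}$, which has codimension at most $j$. Take $Y''=Y^{1/2}\Pi Y^{1/2}$. ∎

We need two facts about the spaces of Section 4.

First, $\mathcal A_n$ is spanned by the martingale differences $\delta_1,\dots,\delta_n$ and $m-\mathbb E[m\mid\mathcal F_n]$. So on $\mathcal A_n$, conditioning on $\mathcal F_t$ is orthogonal projection onto $\mathcal B_t$. Likewise, the projection onto $\mathcal A_n$ of any square-integrable $\mathcal F_t$-measurable variable lies in $\mathcal B_t$.

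Second, the $k$ entries of $m_t$ are linearly independent modulo $\mathcal B_t$, because they contain fresh independent noise.

**From circuits to the program.** Given an implementation, let $\bar y,\bar p$ be the entrywise projections of $y,p$ onto $\mathcal A_n$. The entries of $\bar p_t$ lie in $\mathcal B_t$. Those of $\bar y_t=(Rm+D\bar p)_t$ lie in $\mathcal A_t$. The first $t$ block rows of (12) give

$$|\mathbb E[m_{\le t}f]|^2\le|\mathbb E[\bar y_{\le t}f]|^2+|\mathbb E[\bar p_{\le t}f]|^2\qquad(f\in\mathcal A_n).$$

Thus $Y_t=[\bar y_t]$, $P_t=[\bar p_t]$ is feasible for (5). Its value is at most the circuit's energy, with equality only if $y=\bar y$ and $p=\bar p$.

**From the program to circuits.** The program is feasible and has compact sublevel sets, so it has a minimizer. We first reduce its ranks.

For each $t$, Lemma A.2 splits $Y_t$ into a term of rank at most $k$ and a term with range in $\mathcal B_t$. Move the second term into $P_t$. Next, for $t=n,\dots,2$, split $P_t$ into a term of rank at most $d$ and a term with range in $\mathcal B_{t-1}$. Move the second term into $P_{t-1}$. These moves preserve feasibility, and they do not raise the value because $r<1$. Also ${\rm rank}\,P_1\le\dim\mathcal B_1\le d$.

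We can now write $Y_t=[y_t]$ and $P_t=[p_t]$, where $y_t$ has $k$ entries in $\mathcal A_t$ and $p_t$ has $k_{\rm b}$ entries in $\mathcal B_t$. Apply Lemma A.1 to

$$X_tf=(\mathbb E[y_tf],\mathbb E[p_tf]),\qquad M_tf=\mathbb E[m_tf].$$

This gives causal matrices satisfying (12). Modulo $\mathcal B_t$ we have $m_t\equiv(\Theta_{\rm f})_{tt}\,y_t$, so each diagonal block of $\Theta_{\rm f}$ is invertible. Set

$$R=\Theta_{\rm f}^{-1},\quad D=-R\Theta_{\rm b},\quad e=Rg,\quad{\rm Cov}(\zeta)=RR^\top-I-DD^\top\succeq0.$$

Build the circuit with this sensor. Its brain computes the code by (3), and then sends the function of $(w_{\le t},m_{<t})$ that defines $p_t$. The code has the required joint law with the world, and the feedforward activity is $Rm+Dp$. So the circuit's signals have the law of $(y,p)$, and its energy is the value of (5).

This proves the first assertion of Theorem 2. It also shows that every cheapest implementation has $y=\bar y$ and $p=\bar p$, and that $([y_t],[p_t])$ solves (5).

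### A.3 Predictability at the optimum

Let $M_t$ be positive semidefinite quadratic forms on $\mathcal A_t$. Set $Z_t=\sum_{s\ge t}M_s|_{\mathcal A_t}$ and $Z_{n+1}=0$. We identify forms with operators. The dual of (5) maximizes $\sum_t{\rm tr}(Z_t[m_t])$ subject to

$$Z_t(v)\le\|v\|^2\ \text{ on }\mathcal A_t,\qquad Z_t(v)\le r\|v\|^2\ \text{ on }\mathcal B_t.\tag{13}$$

Large multiples of the identity are strictly feasible in (5). By Slater's theorem, the dual optimum is attained and the two values agree.

**Step 1: some dual optimum has ${\rm rank}\,M_t\le k$ for all $t$.** For $t=n,\dots,2$, apply Lemma A.2 to $M_t$ and the orthogonal complement of ${\rm span}(m_t)$ in $\mathcal A_t$. This gives $M_t=M_t'+M_t''$, where ${\rm rank}\,M_t'\le k$ and $M_t''$ vanishes on ${\rm span}(m_t)$.

Replace $M_t$ by $M_t'$, and add $M_t''|_{\mathcal A_{t-1}}$ to $M_{t-1}$. Among the $Z_s$, only $Z_t$ changes, and it decreases by $M_t''$. Feasibility and the objective are preserved. For $t=1$, split in the same way and discard $M_1''$.

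**Step 2: complementary slackness.** Take any cheapest implementation. Then

$$\sum_t{\rm tr}(Z_t[m_t])\le\sum_t{\rm tr}\big(Z_t([y_t]+[p_t])\big)\le\|y\|^2+r\|p\|^2,$$

and the two ends are equal. By (13), it follows that

$$Z_t(v)=\|v\|^2\ \text{ on }{\rm span}(y_t),\qquad Z_t(v)=r\|v\|^2\ \text{ on }{\rm span}(p_t).\tag{14}$$

**Step 3: the dual variables are projections onto the future.** We have $Z_{t+1}\le r\|\cdot\|^2$ on $\mathcal A_t$, because $\mathcal A_t\subset\mathcal B_{t+1}$ for $t<n$ and $Z_{n+1}=0$. So on ${\rm span}(y_t)$,

$$M_t=Z_t-Z_{t+1}\ge(1-r)\|\cdot\|^2.$$

This span has dimension $k$, since $y_t\equiv R_{tt}m_t$ modulo $\mathcal B_t$. Together with Step 1, this gives

$$\mathcal A_t=\ker M_t\oplus{\rm span}(y_t).\tag{15}$$

Put $N_t=\|\cdot\|^2-Z_t$. This form is nonnegative on $\mathcal A_t$ and vanishes on ${\rm span}(y_t)$, so it is invariant under translation by that span. On $\mathcal A_t$ we have $N_{t+1}=N_t+M_t$. By (15),

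$$N_t(v)=\min_{u\in{\rm span}(y_t)}N_{t+1}(v+u)\qquad(v\in\mathcal A_t).$$

Iterating up to $N_{n+1}=\|\cdot\|^2$ shows that $N_t(v)$ is the squared distance from $v$ to ${\rm span}(y_{\ge t})$. If $\Pi_t$ is the projection onto that span, then

$$Z_t(v)=\|\Pi_tv\|^2\qquad(v\in\mathcal A_t).$$

Finally, $\rho_t(y)$ is the largest correlation between ${\rm span}(y_{\ge t})$ and $\mathcal B_t$, so it is the norm of $\Pi_t$ on $\mathcal B_t$. By (13), $\rho_t(y)^2\le r$. By (14), every nonzero $v\in{\rm span}(p_t)$ attains this bound. This completes the proof of Theorem 2. ∎

### A.4 The stationary problem is convex

We use the following standard facts about the Smirnov class $N^+$ [16].

- It is an algebra closed under division by outer functions, and $N^+\cap L^q=H^q$.
- Each nonzero $f\in N^+$ has $\log|f|\in L^1$ and is the product of an inner and an outer function.
- Every nonnegative function with integrable logarithm is the modulus of an outer function.
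- The polynomial multiples of an outer function in $H^2$ are dense in $H^2$.

All moduli below are even in frequency, so all factors can be chosen with real coefficients.

**Lower bound.** For a circuit, define

$$1-G=(1-DL)^{-1},\quad B=L(1-G),\quad F=K(1-G),\quad T=FE.$$

Then $T\in H^2$ and $G=-DB\in H_0^2$. The filters $E$ and $D$ are ratios of $H^2$ functions, so they have boundary values almost everywhere. With $Q=|E|^2+1+|D|^2$, the spectra of $\hat x,y,p$ are $|F|^2Q$, $|1-G|^2Q$ and $|B|^2Q$. Also $\mathbb E[x_t\hat x_t]=\langle C,T\rangle$. Therefore

$$
{\rm Cost}={\rm Var}(x_t)-2\langle C,T\rangle+\int\big(|F|^2+a^2|1-G|^2+b^2|B|^2\big)\big(|E|^2+1+|D|^2\big).
$$

By Cauchy–Schwarz, the integrand is at least $\sigma^2$, where

$$\sigma=|T|+a|1-G|+b|G|.$$

Equality holds exactly when $(|F|,b|B|)=a|1-G|\,(|E|,|D|)$. In that case,

$$S_{\hat x}=\sigma|T|,\qquad S_y=\sigma|1-G|/a,\qquad S_p=\sigma|G|/b.\tag{16}$$

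**Attainment.** Given $(T,G)$, choose outer functions $F,D$ with

$$|F|^2=a|T||1-G|,\qquad|D|^2=\frac{b|G|}{a|1-G|},$$

and set $E=T/F$ and $B=-G/D$. If $T=0$, take $E=F=0$. If $G=0$, take $B=D=0$. Define $L=B/(1-G)$ and $K=F/(1-G)$ as power series.

The equality condition holds. The closed-loop filters lie in $N^+$, and (16) shows that they are square integrable. They therefore lie in $H^2$, and this circuit costs ${\rm Var}(x_t)+J(T,G)$.

**Existence and uniqueness.** The functional $J$ is convex, continuous and coercive on $H^2\times H^2_0$, so it has a minimizer. For any two points, the triangle inequality gives

$$J(\text{midpoint})\le\tfrac12(J_1+J_2)-\tfrac14\int(\sigma_1-\sigma_2)^2.\tag{17}$$

Two minimizers thus have $\sigma_1=\sigma_2$, and the three triangle inequalities are equalities almost everywhere. So $G_1,G_2$ lie on a common ray from $0$ and also on a common ray from $1$. Wherever they differ, both are real. Then $G_1-G_2\in H^2_0$ is real on the circle, and hence vanishes. It follows that $|T_1|=|T_2|$. These vectors lie on a common ray, so $T_1=T_2$. The same argument gives existence and uniqueness of $T_0$.

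**Continuity.** Let $(a_i,b_i)\to(a,b)$, with minimizers $(T_i,G_i)$. These are bounded in $H^2$, and the functionals converge uniformly on bounded sets. So $(T_i,G_i)$ is a minimizing sequence for the limiting $J$, and it converges weakly to the unique minimizer $(T,G)$. By (17), $\sigma_i\to\sigma$ in $L^2$.

Consider the three quantities

$$\int\sigma|T_i|,\qquad a\int\sigma|1-G_i|,\qquad b\int\sigma|G_i|.$$

Each is weakly lower semicontinuous, and their sum tends to $\int\sigma^2$. Each therefore converges to its value at $(T,G)$. Replacing $\sigma$ by $\sigma_i$ changes them by $o(1)$. With (16) and $\langle C,T_i\rangle\to\langle C,T\rangle$, this proves part 1 of Theorem 3.

### A.5 The two phase boundaries

**Lemma A.3** (after [13]). *Let $S$ be a spectrum with $S,\log S\in L^1$. Then $\rho(S)$ is the least constant for which*

$$\int S\,{\rm Re}\,q\le\rho(S)\int S|q|$$

*holds for all $q\in N^+$ with $q(0)=0$ and $Sq\in L^1$. Polynomials $q$ alone give the same constant.*

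*Proof.* By definition, $\rho(S)$ is the supremum of $\int Sfg$ over real polynomials with $g(0)=0$ and $\int S|f|^2=\int S|g|^2=1$. Taking $q=fg$ shows that any constant valid for polynomials is at least $\rho(S)$.

Conversely, let $\Lambda$ be outer with $|\Lambda|^2=S$. Inner–outer factorization of $q\Lambda^2\in H^1$ gives $q\Lambda^2=\phi\psi$, with $\phi\in H^2$, $\psi\in H^2_0$ and $|\phi|^2=|\psi|^2=S|q|$. Approximate $\phi,\psi$ in $H^2$ by $f\Lambda,g\Lambda$. Then $\int Sfg\to\int Sq$, while $\int S|f|^2$ and $\int S|g|^2$ both tend to $\int S|q|$. ∎

**Feedback.** By (16), an optimal circuit sends feedback exactly when $G\ne0$. Dominated convergence gives the one-sided derivative of $J$ at $(T_0,0)$ in the direction $(\tau,G)$:

$$J'(\tau,G)=J'(\tau,0)+2a\int S_0\big(b|G|-a\,{\rm Re}\,G\big).$$

The first term is nonnegative, and it is zero for $\tau=0$. By convexity, $(T_0,0)$ is the global minimizer exactly when the second term is nonnegative for all $G\in H_0^2$. Since $S_0\in L^2$ and $S_0\ge1$, Lemma A.3 shows that this is equivalent to $b\ge a\rho_0$.

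**Silence.** If $T_0=0$, then $\rho_0=0$, so $(0,0)$ is optimal. Thus silence is optimal exactly when $T_0=0$. Differentiating at zero, this is equivalent to

$$\langle C,T\rangle\le a\int|T|\qquad\text{for all }T\in H^2.\tag{18}$$

The Hankel norm $h$ is the supremum of $\langle C,fg\rangle$ over scalar polynomials $f$ and vector polynomials $g$ of unit $H^2$ norm. So (18) implies $h\le a$.

Conversely, write a nonzero $T$ as $fg$, with $f$ outer and $|f|^2=|T|$. Both factors lie in $H^4$. Approximating them by polynomials in $H^4$ gives $\langle C,T\rangle\le h\int|T|$. This proves part 2.

**Positivity of $\Phi$.** Suppose $a<h$ and $\rho_0=0$. Then $S_0$ is constant, so $|T_0|$ is a positive constant $\lambda$. Stationarity of $J(\cdot,0)$ gives $C=(1+a/\lambda)T_0$. Hence $|C|$ is constant and $x^\circ$ is white. This completes part 3.

### A.6 Predictability at the stationary optimum

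If $r\ge\rho_0^2$, then $S_y=S_0$ and (10) holds. Otherwise $G\ne0$ and $b<a$. Both $G$ and $1-G$ are then nonzero almost everywhere, so we can differentiate $J$ in $G$:

$$a\int\sigma|1-G|\,{\rm Re}\frac{\gamma}{1-G}=b\int\sigma|G|\,{\rm Re}\frac{\gamma}{G}\qquad(\gamma\in H^2_0).\tag{19}$$

The right side is at most $b\int\sigma|\gamma|$. Lemma A.3 applies to $S_y$, because $S_y\ge|1-G|^2$. We make three choices of $\gamma$.

First take $\gamma=(1-G)q$, with $q$ a polynomial vanishing at $0$. By (16),

$$a\int S_y\,{\rm Re}\,q\le b\int S_y|q|,$$

so $\rho(S_y)\le b/a$.

Next factor $1-G=\iota O$, with $\iota$ inner and $O$ outer. Take

$$\gamma=O\,(\iota-\iota(0))(1-\iota(0)\iota)\in H_0^2.$$

On the circle, $\gamma=(1-G)|\iota-\iota(0)|^2$. So (19) gives $a\int\sigma|\gamma|\le b\int\sigma|\gamma|$, which forces $\gamma=0$. Thus $\iota$ is constant and $1-G$ is outer.

Finally take $\gamma=G$. The function $q=G/(1-G)$ now lies in $N^+$, and (19) reads

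$$a\int S_y\,{\rm Re}\,q=b\int S_y|q|.$$

The right side is finite and positive. Lemma A.3 gives $\rho(S_y)\ge b/a$, which completes the proof of Theorem 3. ∎

### A.7 Proof of Proposition 4

**(a)** The stated $U_{\rm f}$ decreases continuously from $h^2$ to $0$ as $\kappa$ increases. The stated $S_0$ satisfies $S_0(S_0-1)=\kappa P_A$. Let $T$ be the outer function that is positive on $(-1,1)$ and has

$$|T|=a(S_0-1)=a\kappa P_A/S_0.$$

Both $T$ and $1/T$ are bounded. Since $P_A$ is the Poisson kernel at $A$, we have $\exp\int P_A\log P_A=1/(1-A^2)$, and hence

$$T(A)=\frac{a\kappa}{1-A^2}\cdot\frac ah=\frac{a^2\kappa}{c}.$$

For any $\tau\in H^2$, it follows that

$$\int(|T|+a)|T|\,{\rm Re}\frac{\tau}{T}=a^2\kappa\,\frac{\tau(A)}{T(A)}=c\,\tau(A)=\langle C,\tau\rangle.$$

So $T$ is a stationary point of the convex functional $J(\cdot,0)$, and $T=T_0$.

Theorem 3 gives $0<\Phi\le U_{\rm f}$, which settles the end $U_{\rm f}\to0$. At the other end $\kappa\to0$. Because $S_0\ge1$ and $\int fg=0$ whenever $g(0)=0$, we have $\rho_0\le\sup(S_0-1)\to0$.

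**(b)** Scale the state to unit variance, and write $o_t=x_t+\text{noise}$, with noise variance $\nu=1/{\rm SNR}_{\rm o}$. Let $V$ be the original state variance, which now multiplies the loss. With scalar gains $E,D$, the code is $m_t=\gamma o_t+\eta_t$, where $\gamma=E/\sqrt{1+D^2}$.

Parametrize $\gamma^2$ by the fraction $u$ of variance that the steady-state Kalman filter explains. Its Riccati equation is

$$\frac{\gamma^2}{1+\nu\gamma^2}=j(u):=\frac{(1-A^2)u}{(1-u)(1-A^2u)}.$$

The range of $u$ is given by $0\le u<1$ and $\nu j(u)<1$. The innovation of $m_t$ and its predictable part have standard deviations

$$
\alpha=\sqrt{\frac{1-A^2u}{(1-u)(1-\nu j)}},\qquad
\beta=\frac{|A|\sqrt{1-A^2}\;u}{\sqrt{(1-u)(1-A^2u)(1-\nu j)}}.
$$

Both have power series in $u$ with nonnegative coefficients. For $\alpha$, use $\log\frac{1-A^2u}{1-u}=\sum_{i\ge1}(1-A^{2i})u^i/i$. Hence both are convex.

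Put $\theta=\|Dp_t\|/\sqrt{1+D^2}$. For given $\theta$, the best $Dp_t$ points opposite to the predictable part of $m_t$. It is thus a multiple of $\hat x_{t-1}$, as in the circuits of [3]. The activity cost is

$$a^2(1+D^2)\big(\alpha^2+(\beta-\theta)^2\big)+b^2(1+D^{-2})\theta^2,$$

where the last term is zero if $\theta=0$. Taking $\theta>\beta$ never helps. Minimizing over $D$ leaves the total cost

$$\mathcal K(u,\theta)=V(1-u)+\Big(a\sqrt{\alpha^2+(\beta-\theta)_+^2}+b\theta\Big)^2,\qquad\theta\ge0.$$

This function is jointly convex. At $(u_0,0)$ it is differentiable, one-sidedly on the boundary, and no feasible change in $u$ alone lowers it. So feedback helps exactly when $\partial_\theta\mathcal K(u_0,0)<0$. That condition is $r<\beta^2/(\alpha^2+\beta^2)$, which simplifies to (11). ∎

### A.8 Proof of Corollary 5

Let link $j$ join levels $j-1$ and $j$, and put $m^{(0)}=o$. We show by induction that link $j$ is a circuit of the form (1) with observation $m^{(j-1)}$. We denote its code by $m^{(j)}$.

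Level $j-1$ knows the feedback that it has sent. By (3), everything it knows is a causal linear function of $m^{(j-1)}$, the noisy feedback on link $j$, and its private noise. Its upward message therefore has the form (1).

By induction, $m^{(j-1)}$ depends only on $o$, the noises on links below $j$, and the private noises of levels below $j-1$. It is thus independent of the noises that enter link $j$. The feedback on link $j$ is a function of the earlier upward messages on that link and of noises arising above it. Those noises form an independent context, which changes neither $\rho(m^{(j)})$ nor the program (5). This completes the induction.

Now replace each link by a cheapest implementation of its code, and let each level use its decoded $m^{(j)}$ as the observation for the next link. The joint law of the world and all the codes is unchanged, so the task loss can be kept the same.

These implementations are linear, and their feedback uses only the past upward messages on their own link. For $r\ge1$ this is immediate from Theorem 1. For $r<1$ it follows from Appendix A.2, because $\mathcal B_t={\rm span}(m^{(j)}_{<t})$ and $d\le k$.

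In an optimal chain, every link must already be a cheapest implementation. Theorems 1 and 2 then apply to each link. ∎

### A.9 A discontinuous onset outside the stationary setting

Take two steps, one channel each way, linear circuits, and $o_1=o_2=x\sim\mathcal N(0,1)$. Let $U_{\rm f}<1$, and let the loss be $\varepsilon(x-\hat x_1)^2+(x-\hat x_2)^2$. A feedforward code with SNRs $s_1,s_2$ costs

$$\frac{\varepsilon}{1+s_1}+\frac1{1+s_1+s_2}+U_{\rm f}(2+s_1+s_2).$$

For $\varepsilon>0$, the best such code has $s_2=0$, and hence $\rho=0$.

For $\varepsilon=0$, the even split of $s=U_{\rm f}^{-1/2}-1$ is also a best feedforward code. Fix $r<(s/(s+2))^2$. By Theorem 1, feedback lowers the cost of the even split by some $\mu>0$. For $0<\varepsilon<\mu$, this circuit still beats every feedforward circuit.

For such $\varepsilon$, the critical price is therefore positive, and it is at most one by Theorem 1. That theorem also shows that any circuit beating all feedforward circuits has $\rho(m)^2>r$. As the price falls through its critical value, the predictability of the best code jumps away from zero.
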